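# Viscosity iterations for mappings that are demicontractive at only one fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity algorithms for common solutions of variational inequality and fixed point problems assume the demicontractive inequality at every fixed point of a mapping $T$. We study what remains when it holds at one fixed point only, taking the variational inequality to be trivial. On the real line the iterates still converge for continuous $T$. In every Hilbert space of dimension at least two there are a smooth mapping and a constant anchor for which they diverge from every starting point and for all admissible parameters. For $C^1$ mappings of $\mathbb R^d$ with a local error bound and a linearly attracting fixed point set, the usual convergence theorem holds if and only if the kernel and range of $I-T'(y)$ are orthogonal at every fixed point $y$. Finally, for small anchoring weights, small perturbations and an open set of starting points, the iteration of a quadratic self-map of a ball can reproduce any prescribed polynomial flow on a sphere.

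**Keywords** Viscosity iteration · Halpern iteration · Demicontractive mapping · Star-cocoercivity · Counterexample

**Mathematics Subject Classification** 47H09 · 47J25 · 37N40 · 65K15

## 1 Introduction

We ask how much of the demicontractivity hypothesis a viscosity algorithm needs. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:H\to H$ be monotone and Lipschitz continuous, and let $T:H\to H$ have fixed point set $F(T)$. The common solution problem is:

$$\text{find } x\in C\cap F(T)\ \text{ such that }\ \langle Ax,y-x\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

We denote its solution set by $\Gamma$. The mapping $T$ is demicontractive [9] if, for some $\sigma\in[0,1)$ and **every** $p\in F(T)$,

$$\|Tx-p\|^2\le\|x-p\|^2+\sigma\|x-Tx\|^2\quad\forall x\in H.\tag{1.2}$$

Strong convergence is usually obtained by anchoring. Halpern [8] used a constant anchor, and Moudafi [13] replaced it by a contraction $f$:

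$$x_{n+1}=\tau_nf(x_n)+(1-\tau_n)Tx_n.\tag{1.3}$$

Maingé [12] treated (1.1) for demicontractive $T$ with $I-T$ demiclosed, and Thong and Hieu [15] did so with the subgradient extragradient step of Censor et al. [4]. Nwawuru, Echezona and Okeke [14] added inertia, a second anchor and a self-adaptive stepsize:

$$\begin{cases}w_n=\alpha_nx_0+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\qquad z_n=P_{T_n}(w_n-\lambda_nAy_n),\\ x_{n+1}=\tau_nf(w_n)+(1-\tau_n)\big((1-\beta_n)z_n+\beta_nTz_n\big),\end{cases}\tag{1.4}$$

where $T_n=\{w:\langle w_n-\lambda_nAw_n-y_n,w-y_n\rangle\le0\}$. They assert strong convergence to the point $q=P_\Gamma f(q)$.

**Remark 1.1** Example 2.5 of [14], attributed there to [5], presents $Tx=-x^2-x$ on $[-2,1]$ as a demicontractive mapping. Its fixed points are $0$ and $-2$. Inequality (1.2) holds at $0$ and fails at $-2$ (Example 2.2 below). So the convergence theorem of [14] does not cover this example, and one may ask whether it extends to mappings that satisfy (1.2) at one point.

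This one-point condition is known as star-cocoercivity of $I-T$, and it suffices for residual estimates [7]. Its counterpart for variational inequalities is the existence of a Minty solution. Under that hypothesis, Ye and He [18] obtain convergence by retaining all earlier cuts, while Liu and Yang [11] add quasimonotonicity and a condition on the zeros of the operator. Other work removes demiclosedness by changing the method [2], or finds sharp parameter conditions for viscosity schemes [19]. We know of no earlier result that decides the convergence of anchored iterations under the one-point condition.

We take $A=0$ and $C=H$, a case that any extension of [14] must include. Our results are the following.

(a) On $\mathbb R$, the iterates converge for continuous $T$. This covers the example in Remark 1.1 (Theorem 4.3).

(b) In every dimension at least two, there are a smooth Lipschitz mapping with convex fixed point set and a constant anchor for which the iterates never converge. No starting point or admissible parameter rule helps (Theorem 4.4).

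(c) For regular mappings of $\mathbb R^d$ (Definition 2.3), we give a necessary and sufficient condition for the usual conclusion. It is strictly weaker than demicontractivity (Theorem 4.5 and Example 5.1). If it fails at a point where $F(T)$ has dimension at least two, some contraction makes the iterates diverge (Theorem 4.6).

(d) With small weights and perturbations, and from an open set of starting points, a quadratic mapping and a constant anchor can reproduce any polynomial flow on a sphere. The Picard iterates of the same mapping reach a fixed point in finitely many steps (Theorem 4.7).

Several ideas are borrowed. Projecting a slow drift along fast directions is the reduction of Fenichel [6], and comparing a recursion with a flow follows Benaïm and Hirsch [3]. Hsieh et al. [10] used that comparison to find spurious cycles of min-max methods. In (d), by contrast, the cycles consist of solutions and are created by the anchor. The example in (b) is related to the spiral examples for gradient flows [1]. Storing monomials as extra variables goes back to Carleman, and Torres de Lizaur [16] embedded polynomial flows on spheres in norm-preserving quadratic differential equations.

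Section 2 contains definitions, and Sect. 3 states the algorithm and its assumptions. The theorems are proved in Sect. 4. Section 5 gives explicit examples, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $g=I-T$ and $T_\beta=I-\beta g$. The letter $M$ denotes positive constants that may change from line to line.

**Definition 2.1** The mapping $T$ is *$\sigma$-demicontractive at $p$* if (1.2) holds for this $p$. Equivalently,
$$2\langle g(x),x-p\rangle\ge(1-\sigma)\|g(x)\|^2\quad\forall x\in H.$$

In that case $p\in F(T)$, and expanding the square gives, for $\beta\ge0$,

$$\|T_\beta x-p\|^2\le\|x-p\|^2-\beta(1-\sigma-\beta)\|g(x)\|^2.\tag{2.1}$$

For $\sigma=0$ and $p=0$, the definition says that $\|Tx\|\le\|x\|$.

**Example 2.2** Extend the mapping of Remark 1.1 to $\mathbb R$ by $Tx=\max\{-x^2-x,-2\}$. Then $g(x)=x(x+2)$ on $[-2,1]$ and $g(x)=x+2$ elsewhere. Since $0\le g(x)/x\le3$ for $x\neq0$, the mapping is $\frac13$-demicontractive at $0$. It is not demicontractive at $-2$, because $g(x)(x+2)<0$ on $(-2,0)$.

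**Definition 2.3** Fix $b\in(0,1)$. A $C^1$ mapping $T:\mathbb R^d\to\mathbb R^d$ is *regular* if the following hold at every $y\in F(T)$:

(1) there is $K>0$ such that $\operatorname{dist}(x,F(T))\le K\|g(x)\|$ for $x$ near $y$;

(2) the powers of the matrix $T_b'(y)$ converge.

The limit in (2) is denoted by $P_y$. It is the linear projection onto $\ker g'(y)$ along $\operatorname{ran}g'(y)$.

**Remark 2.4** If a regular mapping is $\sigma$-demicontractive at $y$ and $b<1-\sigma$, then (2.1) gives $\|T_b'(y)\|\le1$. Hence $\|P_y\|\le1$, so $P_y$ is an orthogonal projection. Orthogonality of $P_y$ is thus a first-order consequence of (1.2) at $y$.

We use the following standard form of Xu's lemma.

**Lemma 2.5** (see [17]) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nd_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, and $\{d_n\}$ is bounded and nonnegative. Then $a_n\le\max\{a_1,\sup_j d_j\}$ and $\limsup a_n\le\limsup d_n$.*

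## 3 The algorithm under study

**Assumption 3.1** The operators satisfy the following conditions.

(1) $T:H\to H$ is continuous and $\sigma$-demicontractive at some point $p$.

(2) $f:H\to H$ is a contraction with constant $\rho\in[0,1)$.

(3) $A=0$ and $C=H$, so that $\Gamma=F(T)$.

**Assumption 3.2** The control sequences satisfy the following conditions.

(a) $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum\tau_n=\infty$.

(b) $\beta_n\in[a,b]$, where $0<a\le b<1-\sigma$ are fixed. Regularity always refers to this $b$.

(c) $e_n\in H$ and $e_n\to0$.

**Algorithm 3.3** *Perturbed viscosity iteration.*

**Step 0.** Choose $x_1\in H$.

**Step 1.** For $n\ge1$, compute
$$w_n=x_n+\tau_ne_n,\qquad x_{n+1}=\tau_nf(w_n)+(1-\tau_n)T_{\beta_n}w_n.\tag{3.1}$$

We call any such sequence $\{x_n\}$ a *run*. Its parameters may be chosen adaptively. It is an *$\eta$-run* if $\tau_n\le\eta$ and $\|e_n\|\le\eta$ for all $n$. Whatever $w_n$ is, (2.1) gives

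$$\|x_{n+1}-p\|\le(1-(1-\rho)\tau_n)\|w_n-p\|+\tau_n\|f(p)-p\|.\tag{3.2}$$

**Remark 3.4**

(i) We read [14] as follows. The weight of $Tz_n$ is $\beta_n$, as in its estimate (4.6), and the upper bound on $\beta_n$ involves $\sigma$. We drop the positive lower bound on $\alpha_n$, which is incompatible with $\alpha_n<\tau_n^2\to0$. We also omit the stopping test, which does not examine $T$. None of our proofs uses a result of [14].

(ii) Under Assumption 3.1, scheme (1.4) has $y_n=z_n=w_n$. The conditions of [14] give $\tau_n<1$, $0\le\alpha_n\le\tau_n^2$ and $\theta_n\|x_n-x_{n-1}\|\le\tau_n^2$ for large $n$. Hence
$$\|w_n-p\|\le\|x_n-p\|+\tau_n(\|x_0-p\|+1),$$
so $\{x_n\}$ is bounded by (3.2) and Lemma 2.5. Moreover, $e_n=(w_n-x_n)/\tau_n$ satisfies $\|e_n\|\le\tau_n(\|x_0-x_n\|+1)$. Thus (1.4) generates a run, after finitely many terms are discarded.

(iii) If the inequalities in (ii) hold for all $n$, the bound on $\{x_n\}$ does not depend on $\{\tau_n\}$. Then (1.4) generates an $\eta$-run whenever $\sup\tau_n$ is small enough.

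## 4 Convergence analysis

We begin with two lemmas.

**Lemma 4.1** *Under Assumption 3.1, every run is bounded and satisfies*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a(1-\sigma-b)\|g(w_n)\|^2+M\tau_n.\tag{4.1}$$
*The limit of a convergent run belongs to $F(T)$. If $T$ is $L$-Lipschitz, $L\ge1$, on a set containing $x_n$ and $w_n$, then*
$$x_{n+1}=T_{\beta_n}x_n+\tau_n\big(f(x_n)-x_n+r_n\big),\qquad\|r_n\|\le L\|e_n\|+\|g(x_n)\|.\tag{4.2}$$

*Proof* Boundedness follows from (3.2) and Lemma 2.5. Convexity of $\|\cdot\|^2$ and (2.1) then give (4.1). If the run converges, (4.1) gives $g(w_n)\to0$, so the limit is a fixed point. Finally, (4.2) holds with
$$r_n=f(w_n)-f(x_n)+\frac{1-\tau_n}{\tau_n}\big(T_{\beta_n}w_n-T_{\beta_n}x_n\big)+\beta_ng(x_n).\qquad\square$$

**Lemma 4.2** *Let $T$ be regular and $y\in F(T)$. Then:*

(a) *$\|P_yg(x)\|=o(\|g(x)\|)$ as $x\to y$;*

(b) *there are a norm $|\cdot|_y$ and $\kappa\in(0,1)$ such that $|g(T_\beta x)|_y\le\kappa|g(x)|_y$ for all $x$ near $y$ and all $\beta\in[a,b]$;*

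(c) *near $y$, the set $F(T)$ is a $C^1$ manifold, and its tangent space at $y$ is $\ker g'(y)$.*

*Proof* Put $G=g'(y)$, and let $z$ be a fixed point nearest to $x$. Since $P_yG=0$,
$$P_yg(x)=P_y\big(g(x)-g(z)-G(x-z)\big)=o(\|x-z\|).$$
The error bound now gives (a).

The matrix $S=T_b'(y)-P_y$ satisfies $S^k=T_b'(y)^k-P_y\to0$. Choose a norm whose operator norm satisfies $|S|_y<1$. By Taylor's formula and (a), uniformly in $\beta\in[a,b]$,
$$g(T_\beta x)=(I-\beta G)g(x)+o(\|g(x)\|)=\Big[\Big(1-\frac\beta b\Big)I+\frac\beta bS\Big]g(x)+o(\|g(x)\|).$$
The matrix in brackets has norm at most $1-\frac ab(1-|S|_y)<1$. This proves (b).

The mapping $(I-P_y)g$, with values in $\operatorname{ran}G$, is a submersion at $y$ with derivative $G$. By (a), its zeros near $y$ are exactly the zeros of $g$. This proves (c). □

### 4.1 The line and the plane

**Theorem 4.3** *If $H=\mathbb R$ and Assumption 3.1 holds, every run converges to a fixed point of $T$.*

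*Proof* After a translation and a reflection, $p=0$ and the fixed point $z$ of $f$ is nonnegative. Note that $f(x)-x$ has the sign of $z-x$. Put $l=\liminf|x_n|$ and $L=\limsup|x_n|$.

**Case 1:** $l=L$. By (4.1), $g(w_n)\to0$, and so $x_{n+1}-x_n\to0$. The only possible cluster points are $\pm L$. Hence the run converges, and Lemma 4.1 applies.

**Case 2:** $l<L$. Fix $\xi\in(l,L)$. Infinitely many $n$ satisfy $|x_n|\le\xi<|x_{n+1}|$. Along these indices, (4.1) gives $|x_n|\to\xi$ and $g(w_n)\to0$. Along a subsequence, therefore, $x_n$, $T_{\beta_n}w_n$ and $x_{n+1}$ tend to one fixed point $\xi'\in\{\xi,-\xi\}$. Since $|T_{\beta_n}w_n|\le|x_n|+o(\tau_n)$,
$$0<|x_{n+1}|-|x_n|\le\tau_n\big[\operatorname{sgn}(\xi')(f(\xi')-\xi')+o(1)\big].$$
This forces $\xi'=\xi\le z$. As $\xi$ was arbitrary, $[l,L]\subset F(T)$ and $L\le z$.

We have also shown that $x_n>\xi$ infinitely often. Since $l<\xi$, infinitely many $n$ satisfy $x_{n+1}\le\xi<x_n$. Along these indices $\operatorname{dist}(w_n,[l,L])\to0$. Hence $g(w_n)\to0$, then $x_{n+1}-x_n\to0$, and so $w_n\to\xi$. For large such $n$ we thus have $g(w_n)=0$ and
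$$x_{n+1}-x_n=\tau_n\big(f(\xi)-\xi+o(1)\big)>0,$$
because $\xi<z$. This contradiction excludes Case 2. □

Now identify $\mathbb R^2$ with $\mathbb C$. Let $h(s)=e^{-1/s}$ for $s>0$ and $h(s)=0$ otherwise. Put $Tx=x$ for $|x|\le1$. For $x=(1+s)e^{i\phi}$ with $s>0$, put

$$Tx=\exp\big(-h(s)^2-i\,h(s)k(s,\phi)\big)\,x,\qquad k(s,\phi)=\sin\phi-\tfrac12\sin\tfrac1s.\tag{4.3}$$

Near the unit circle this mapping turns much faster than it contracts, and the angle towards which it turns keeps changing as $s\downarrow0$.

**Theorem 4.4** *The mapping (4.3) is $C^\infty$ and Lipschitz continuous, satisfies $|Tx|\le|x|$, and has the closed unit disc as its fixed point set. If $f$ is a contraction with $|f(x)-3|\le1$ on that disc, then no run converges.*

*Consequently, every real Hilbert space of dimension at least two carries a $C^\infty$ Lipschitz mapping $T$, with $\|Tx\|\le\|x\|$, $F(T)$ convex and $I-T$ demiclosed, and a constant $f$ for which no run converges, even weakly.*

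*Proof* All derivatives of $h(s)$ and $h(s)\sin(1/s)$ vanish at $0$, so $T$ is smooth. The exponential factor has gradient $O(1/|x|)$ at infinity, so $T$ is Lipschitz. Its modulus is less than one when $s>0$, which gives the other two properties.

Suppose that a run converges to $\bar x$. Then $|\bar x|\le1$, so $v=f(\bar x)-\bar x\ne0$. By (4.2),
$$x_{n+1}=T_{\beta_n}x_n+\tau_n(v+o(1)).$$
If $|\bar x|<1$, then $T_{\beta_n}x_n=x_n$ for large $n$, which contradicts $\sum\tau_n=\infty$. Hence $\bar x=e^{i\phi}$.

Write $x_n=(1+s_n)e^{i\phi_n}$ with $s_n\to0$ and $\phi_n\to\phi$. Put $h_n=h(s_n)$ and $k_n=k(s_n,\phi_n)$, with $h_nk_n=0$ if $s_n\le0$. Writing $v/\bar x=\mu+i\nu$, we have
$$|\mu+1-3\cos\phi|\le1,\qquad|\nu+3\sin\phi|\le1.$$
The quotient $T_{\beta_n}x_n/x_n$ has modulus at most one and equals $1-i\beta_nh_nk_n+O(h_n^2)$. Taking moduli and arguments gives

$$s_{n+1}=s_n-d_n+\tau_n(\mu+o(1)),\qquad0\le d_n\le Mh_n^2,\tag{4.4}$$
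$$\phi_{n+1}=\phi_n-\beta_nh_nk_n+O(h_n^2)+\tau_n(\nu+o(1)).\tag{4.5}$$

**Case 1:** $|\sin\phi|>\frac12$. For large $n$, both $\nu$ and $-k_n$ (when $s_n>0$) have the sign of $-\sin\phi$ and are bounded away from zero. By (4.5), $\{\phi_n\}$ is unbounded, a contradiction.

**Case 2:** $\cos\phi\le-\sqrt3/2$. Then $\mu<0$, and (4.4) gives $s_n\to-\infty$, a contradiction.

**Case 3:** $\cos\phi\ge\sqrt3/2$. Then $\mu>\frac12$, so for large $n$,
$$s_{n+1}\ge s_n-Mh_n^2+\tfrac12\tau_n.\tag{4.6}$$
In particular, $s_n>0$ for infinitely many $n$.

Choose $\epsilon\in\{-1,1\}$ with $\epsilon\sin\phi\ge0$. There are intervals $I_j=[c_j,c_j']$ tending to $0^+$, with $1/c_j-1/c_j'=2\pi/3$, on which $\epsilon\sin(1/s)\le-\frac12$. For large $j$ their lengths are at least $(c_j')^2$.

Fix a large $N$ with $s_N>0$. We may assume that, for $n\ge N$, inequality (4.6) holds, $\epsilon k_n\ge\frac15$ whenever $s_n\in I_j$, and $s_n$ lies in an interval around $0$ on which $s-Mh(s)^2$ is increasing.

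Take $j$ with $c_j'<s_N$. Let $m>N$ be the first index with $s_m<c_j$, and let $l<m$ be the last index with $s_l>c_j'$. Then $l\ge N$, and $s_n\in I_j$ for $l<n<m$. Put
$$\bar h=h(c_j'),\qquad S_j=\sum_{l<n<m}h_n.$$
By (4.6), $s_{l+1}\ge c_j'-M\bar h^2$. Summing (4.6) over $l<n<m$ therefore gives, for large $j$,
$$M\bar h\,S_j\ge\tfrac12(c_j')^2+\tfrac12\sum_{l<n<m}\tau_n.$$
Since $\bar h=o((c_j')^2)$, we obtain $S_j\to\infty$ and $\sum_{l<n<m}\tau_n=o(S_j)$. Now (4.5) yields
$$|\phi_m-\phi_{l+1}|\ge\big(a/5-o(1)\big)S_j\to\infty,$$
again a contradiction.

For the last assertion, write $H=\mathbb C\oplus H'$, and use the mapping $(x,x')\mapsto(Tx,0)$ with $f\equiv(3,0)$. This mapping is weakly sequentially continuous, which gives demiclosedness. The first component of any run is a run in $\mathbb C$, so it does not converge. □

### 4.2 The exact condition for regular mappings

The mapping (4.3) has no local error bound. The next two theorems show that an obstruction remains for regular mappings, and they identify it.

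**Theorem 4.5** *Let $T:\mathbb R^d\to\mathbb R^d$ be regular and $\sigma$-demicontractive at a point $p$. The following are equivalent.*

(i) *$F(T)$ is convex and, for every contraction $f$, every run converges to the point $q=P_{F(T)}f(q)$.*

(ii) *$P_y$ is an orthogonal projection for every $y\in F(T)$.*

*When they hold, $F(T)$ is an affine subspace.*

*Proof* (i)⇒(ii). Let $y\in F(T)$ and $v\perp\ker g'(y)$. Convexity gives $F(T)\subset y+\ker g'(y)$, so $P_{F(T)}(y+v)=y$. Hence any run with $f\equiv y+v$ converges to $y$.

Put $\gamma_n=|g(x_n)|_y$. By Lemma 4.2(b) and (4.2), $\gamma_{n+1}\le\kappa\gamma_n+M\tau_n$ for large $n$. Thus $\sum_{n\le N}\gamma_n=O(\sum_{n\le N}\tau_n)$. By Lemma 4.2(a) and (4.2),
$$P_y(x_{n+1}-x_n)=\tau_nP_yv+o(\tau_n)+o(\gamma_n).$$
Sum over $n\le N$, divide by $\sum_{n\le N}\tau_n$, and let $N\to\infty$. This gives $P_yv=0$, so $P_y$ is orthogonal.

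(ii)⇒(i). Translate so that $p=0$.

*Step 1: $F(T)$ is a subspace.* The nonnegative function $\langle g(x),x\rangle$ vanishes at every $y\in F(T)$. Its gradient there is zero, that is, $g'(y)^{\mathsf T}y=0$. By (ii),
$$y\in(\operatorname{ran}g'(y))^\perp=\ker g'(y).$$
By Lemma 4.2(c), the vector field $x\mapsto x$ is therefore tangent to $F(T)$. The set $\{t\in\mathbb R:e^ty\in F(T)\}$ is then open, closed and nonempty, so $F(T)$ is a closed cone. A closed cone equals its tangent cone at $0$. Hence $F(T)=\ker g'(0)=:E$, and every $P_y$ equals the orthogonal projection $P$ onto $E$.

*Step 2: the residual tends to zero.* Let $B$ be a closed ball centred at $0$ that contains the run. By (2.1), $T_\beta B\subset B$ for $\beta\in[a,b]$. Cover $B$ by $\mathbb R^d\setminus F(T)$ and finitely many neighbourhoods from Lemma 4.2(b). Let $|\cdot|_i$ be the corresponding norms, using the Euclidean norm for the first set. Take a subordinate smooth partition of unity $\{\chi_i\}$ on $B$ with compact supports, and put
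$$\gamma(x)=\sum_i\chi_i(x)|g(x)|_i.$$
On $B$, this function is Lipschitz and comparable to $\|g(x)\|$.

When $\gamma(x)$ is small, the first set does not contribute. Also $\chi_i(T_\beta x)-\chi_i(x)=O(\gamma(x))$. Hence
$$\gamma(T_\beta x)\le\big(\max_i\kappa_i\big)\gamma(x)+O(\gamma(x)^2).$$
By (4.2), there are $\delta>0$ and $\kappa<1$ such that $\gamma_n=\gamma(x_n)$ satisfies
$$\gamma_n\le\delta\ \Longrightarrow\ \gamma_{n+1}\le\kappa\gamma_n+M\tau_n.\tag{4.7}$$
By (4.1), $\liminf\gamma_n=0$. Since $\tau_n\to0$, (4.7) shows that $\gamma_n\le\delta$ for all large $n$, and then that $\gamma_n\to0$.

*Step 3: the limit.* All cluster points lie in $E$, so $x_n-Px_n\to0$. Lemma 4.2(a) and compactness give $\|Pg(x_n)\|=o(\gamma_n)$. Let $q=Pf(q)$ and $a_n=\|Px_n-q\|$. By (4.2),
$$a_{n+1}\le(1-(1-\rho)\tau_n)a_n+o(\tau_n)+o(\gamma_n).$$
Fix $\epsilon>0$ and add $\epsilon$ times the inequality in (4.7). For large $n$,
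$$a_{n+1}+\epsilon\gamma_{n+1}\le(1-(1-\rho)\tau_n)(a_n+\epsilon\gamma_n)+2\epsilon M\tau_n.$$
Lemma 2.5 gives $\limsup a_n\le2\epsilon M/(1-\rho)$. As $\epsilon$ is arbitrary, $x_n\to q$. □

If (ii) fails, one might still expect convergence to some other fixed point. The next theorem rules this out whenever an oblique $P_y$ has rank at least two.

**Theorem 4.6** *Let $T$ be as in Theorem 4.5. Suppose that some $P_y$ has rank at least two and is not orthogonal, and let $\lambda_1\ge\lambda_2$ be its two largest singular values. Then $\lambda_1\lambda_2>1$. For every $\rho$ with*
$$(\lambda_1\lambda_2)^{-1/2}<\rho<1,$$
*there are a $\rho$-contraction $f$, a nonempty open set $\mathcal O$ and $\eta>0$ such that no $\eta$-run starting in $\mathcal O$ converges.*

*Proof* Translate so that $y=0$, and write $P=P_y$. Since $P$ is not orthogonal, $\lambda_1>1$. Since it is the identity on a plane, $\lambda_2\ge1$.

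*Step 1: the contraction.* Choose orthonormal pairs $u_1,u_2$ and $v_1,v_2$ with $Pu_j=\lambda_jv_j$. Let $\Pi$ be the orthogonal projection onto $E_0=\operatorname{span}\{v_1,v_2\}\subset\operatorname{ran}P$. Let $U:E_0\to\mathbb R^d$ be the linear isometry with $Uv_j=u_j$. Let $R$ be a rotation of $E_0$ through an angle $\omega$ such that
$$2/\rho<(\lambda_1+\lambda_2)\cos\omega<2\sqrt{\lambda_1\lambda_2}.$$
The operator $D=\rho PUR$ on $E_0$ has trace $\rho(\lambda_1+\lambda_2)\cos\omega$ and determinant $\rho^2\lambda_1\lambda_2$. It therefore has a nonreal eigenvalue $\nu$ with $\operatorname{Re}\nu>1$. A left eigenvector gives a real-linear isomorphism $\ell:E_0\to\mathbb C$ with $\ell(Dv)=\nu\ell(v)$. We scale it so that $|\ell(v)|\ge\|v\|$.

For $\epsilon>0$, define
$$c(x)=\frac{\epsilon}{\max\{\epsilon,\|\Pi x\|\}},\qquad f(x)=\rho\,c(x)\,UR\,\Pi x,\qquad\zeta(x)=\ell(\Pi Px).$$
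The mapping $x\mapsto c(x)\Pi x$ is the metric projection onto a disc. Hence $f$ is a $\rho$-contraction with $\|f(x)\|\le\epsilon$. Moreover,
$$\zeta(f(x))=c(x)\,\nu\,\ell(\Pi x)=c(x)\,\nu\,\zeta(x)+O(\|x-Px\|).\tag{4.8}$$

*Step 2: an invariant set.* Let $\gamma(x)=|g(x)|_y$, with $\kappa$ as in Lemma 4.2(b). We first choose $\delta>0$ small and then $\epsilon$ small. The constants $M$ below depend on neither.

We have $\|x-Px\|\le M\|g'(0)x\|$, since $g'(0)$ is invertible on its range. Together with Lemma 4.2, this lets us choose $\epsilon$ so that, for $\|x\|\le4\lambda_1\epsilon$ and $\beta\in[a,b]$,
$$\gamma(T_\beta x)\le\kappa\gamma(x),\qquad\|Pg(x)\|+|\zeta(g(x))|\le\tfrac{1-\kappa}2\delta\gamma(x),\qquad\|x-Px\|\le M\gamma(x)+\delta\epsilon.$$
Let $\mathcal O$ be the open set defined by
$$\|x\|<4\lambda_1\epsilon,\qquad\gamma(x)<\delta\epsilon,\qquad\|Px\|+\delta\gamma(x)<2\lambda_1\epsilon,\qquad|\zeta(x)|-\delta\gamma(x)>\epsilon/4.\tag{4.9}$$
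For small $\epsilon$ it contains every $x\in E_0$ with $\|x\|=\epsilon$, because $\gamma(x)=o(\epsilon)$ there.

Put $\eta=\min\{\delta^2,\delta\epsilon\}$, and consider an $\eta$-run with $x_n\in\mathcal O$. Write $\gamma_n=\gamma(x_n)$ and $\zeta_n=\zeta(x_n)$. Each of $\|x_n-Px_n\|$, $\|r_n\|$ and $\|x_{n+1}-x_n\|$ is at most $M\delta\epsilon$. By (4.2) and (4.8),

$$\gamma_{n+1}\le\kappa\gamma_n+M\epsilon\tau_n,\tag{4.10}$$
$$\|Px_{n+1}\|\le(1-\tau_n)\|Px_n\|+\tau_n(\lambda_1+M\delta)\epsilon+\tfrac{1-\kappa}2\delta\gamma_n,\tag{4.11}$$
$$\big|\zeta_{n+1}-\zeta_n-\tau_n(c(x_n)\nu-1)\zeta_n\big|\le M\delta\epsilon\tau_n+\tfrac{1-\kappa}2\delta\gamma_n.\tag{4.12}$$

We check the four inequalities (4.9) at $x_{n+1}$, for small $\delta$. The first holds because $\|x_{n+1}\|\le(2\lambda_1+M\delta)\epsilon$. The second follows from (4.10) and $\tau_n\le\delta^2$. For the third, (4.10) and (4.11) give
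$$\|Px_{n+1}\|+\delta\gamma_{n+1}\le(1-\tau_n)\big(\|Px_n\|+\delta\gamma_n\big)+\tau_n(\lambda_1+M\delta)\epsilon<2\lambda_1\epsilon.$$
The fourth follows from $\|x_{n+1}-x_n\|\le M\delta\epsilon$ if $|\zeta_n|>\epsilon/2$. Otherwise $\|\Pi x_n\|\le\epsilon$, so $c(x_n)=1$. Then (4.10) and (4.12) give
$$|\zeta_{n+1}|-\delta\gamma_{n+1}\ge|\zeta_n|-\delta\gamma_n+\tau_n\epsilon\Big(\frac{\operatorname{Re}\nu-1}4-M\delta\Big)>\frac\epsilon4.$$
Thus an $\eta$-run starting in $\mathcal O$ stays in $\mathcal O$.

*Step 3: divergence.* Suppose that such a run converges to $\bar x$. By (4.10),
$$(1-\kappa)\sum_{n\le N}\gamma_n\le\gamma_1+M\epsilon\sum_{n\le N}\tau_n.$$
Summing (4.12) and dividing by $\sum_{n\le N}\tau_n$, we obtain in the limit
$$|c(\bar x)\nu-1|\,|\zeta(\bar x)|\le M\delta\epsilon.$$
But $|\zeta(\bar x)|\ge\epsilon/4$, and $|c\nu-1|\ge|\operatorname{Im}\nu|/|\nu|$ for every real $c$. For small $\delta$ this is a contradiction. □

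In particular, suppose that $F(T)$ has dimension at least two at each of its points. Then mere convergence of all runs, for all contractions, forces $F(T)$ to be affine and the limit to be $q=P_{F(T)}f(q)$.

### 4.3 Quadratic mappings

The mapping in Remark 1.1 is a quadratic self-map of an interval. We now show that its higher-dimensional analogues can have very general limiting behaviour.

Let $V$ be a polynomial vector field on $\mathbb R^m$, $m\ge2$, that is tangent to the unit sphere $\mathbb S$. Let $\varphi_t$ be its flow on $\mathbb S$. For a run, put $t_n=\sum_{j<n}\tau_j$.

**Theorem 4.7** *There are a dimension $d$, a closed ball $B\subset\mathbb R^d$ centred at $0$, a quadratic polynomial mapping $Q:B\to B$, a point $u\in\mathbb R^d$ and an affine isometric embedding $\iota:\mathbb R^m\to\mathbb R^d$ such that $T=Q\circ P_B$ and $f\equiv u$ have the following properties.*

(a) *$\|Tx\|\le\|x\|$ for all $x$. The set $F(T)$ is the intersection of $B$ with a subspace, and it contains $\iota(\mathbb S)$. Some power of $T$ maps $\mathbb R^d$ into $F(T)$.*

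(b) *There are an open set $\mathcal O\supset\iota(\mathbb S)$ and $\eta>0$ such that every $\eta$-run starting in $\mathcal O$ stays in $B$ and satisfies $\operatorname{dist}(x_n,\iota(\mathbb S))\to0$.*

(c) *For each $t>0$ there is $M_t$ such that these runs satisfy*
$$\big\|x_l-\iota(\varphi_{t_l-t_n}(\xi))\big\|\le M_t\Big(\|x_n-\iota(\xi)\|+\sup_{j\ge n}(\tau_j+\|e_j\|)\Big)$$
*whenever $\xi\in\mathbb S$ and $0\le t_l-t_n\le t$.*

*In particular, if $\iota(\xi)$ is a cluster point of such a run, then so is $\iota(\varphi_t(\xi))$ for every $t\ge0$. If $V$ has no zero on $\mathbb S$, none of these runs converges.*

*Proof* *Step 1: the mapping.* Choose a skew-symmetric polynomial matrix $\Omega(\xi)$ with $\Omega(\xi)\xi=V(\xi)$ on $\mathbb S$. One choice is $V(\xi)\xi^{\mathsf T}-\xi V(\xi)^{\mathsf T}$. Write
$$\Omega(\xi)=\sum_{j=0}^kL_j(\xi^{\otimes j}),\qquad k\ge1,$$
where each $L_j$ is linear with skew-symmetric values.

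Points of $\mathbb R^d$ are $x=(s,y)$. Here $s=(s^0,\dots,s^k)$ with $s^j\in(\mathbb R^m)^{\otimes j}$, and $y=(z,\xi)\in\mathbb R\times\mathbb R^m$. Define
$$N(\xi)s=\tfrac14\big(0,\ \xi\otimes s^0,\ \dots,\ \xi\otimes s^{k-1}\big),$$
$$J(s)y=\Big(-4\langle s^1,\xi\rangle,\ \ 4zs^1+\sum_{j=0}^k4^jL_j(s^j)\xi\Big).$$
The matrix $J(s)$ is skew-symmetric and linear in $s$. Choose $\epsilon>0$ with $\epsilon\|J(s)\|\le\|s\|/4$ for all $s$. Let $B$ have radius $2$, let $\mathbf 1=(1,0,\dots,0)$ in the $s$-space, and put
$$Q(s,y)=\big(N(\xi)s,\ y+\epsilon J(s)y\big),\qquad u=(\epsilon^{-1}\mathbf 1,2,0),\qquad\iota(\xi)=(0,1,\xi).$$

On $B$ we have $\|N(\xi)\|\le\frac12$. Since $J(s)y\perp y$,
$$\|Q(s,y)\|^2\le\|y\|^2+\tfrac12\|s\|^2.$$
Thus $Q(B)\subset B$ and $\|Tx\|\le\|x\|$. After $j$ applications of $T$, the components $s^0,\dots,s^{j-1}$ vanish. Hence $F(T)=B\cap\{s=0\}$, and $T^{k+1}$ maps into this set. This proves (a).

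*Step 2: the slow motion.* Since $N(\xi)$ is nilpotent, the mapping
$$Y(x)=y+\epsilon J\big((I-N(\xi))^{-1}s\big)y$$
is polynomial. On $B$ its derivative satisfies
$$Y'(x)(\dot s,\dot y)=\dot y+\epsilon J\big((I-N(\xi))^{-1}\dot s\big)y+O(\|s\|\,\|\dot y\|).$$
We have $g(x)=\big((I-N(\xi))s,-\epsilon J(s)y\big)$ and $(I-N(\xi))^{-1}\mathbf 1=\big((\xi/4)^{\otimes j}\big)_{j=0}^k$. Therefore
$$Y'(x)g(x)=O(\|s\|^2),\qquad Y'(x)(u-x)=\Phi(Y(x))+O(\|s\|),$$
where
$$\Phi(z,\xi)=\big(2-z-\|\xi\|^2,\ \ (z-1)\xi+\Omega(\xi)\xi\big).$$
Note that $\Phi(1,\xi)=(0,V(\xi))$ for $\xi\in\mathbb S$.

Suppose that $x_n,w_n,x_{n+1}\in B$ and $\|e_n\|\le1$. Write $x_n=(s_n,y_n)$ and $Y_n=Y(x_n)$. Taylor's formula and (4.2) give

$$Y_{n+1}=Y_n+\tau_n\Phi(Y_n)+O\big(\|s_n\|^2+\tau_n^2+\tau_n\|e_n\|\big).\tag{4.13}$$

The $s$-component of (4.2), followed by convexity of the square, gives

$$\|s_{n+1}\|\le(1-\tfrac a2)\|s_n\|+M\tau_n,\qquad\|s_{n+1}\|^2\le(1-\tfrac a2)\|s_n\|^2+M\tau_n^2.\tag{4.14}$$

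*Step 3: attraction to the sphere.* Put $X=z-1$ and $Z=\|\xi\|^2-1$. Along $\Phi$,
$$\dot X=-X-Z,\qquad\dot Z=2X(1+Z).$$
The positive definite form $W=3X^2+2XZ+2Z^2$ satisfies $W\le4(X^2+Z^2)$. Its derivative along $\Phi$ is $-2(X^2+Z^2)$ plus cubic terms. Hence $\langle\nabla W,\Phi\rangle\le-W/4$ wherever $W$ is small.

Let $\Lambda(x)=W(Y(x))+K\|s\|^2$, with $K$ large enough that $Ka\|s_n\|^2/4$ absorbs the contribution of $O(\|s_n\|^2)$ in (4.13) to $W(Y_{n+1})$. If $\Lambda(x_n)$ is small and $\tau_n\le a$, then (4.13) and (4.14) give

$$\Lambda(x_{n+1})\le(1-\tau_n/4)\Lambda(x_n)+M\tau_n(\tau_n+\|e_n\|).\tag{4.15}$$

The zero set of $\Lambda$ in $B$ is $\iota(\mathbb S)$, whose points have norm $\sqrt2$. So for small $\delta$, the set
$$\mathcal O=\{x\in\operatorname{int}B:\Lambda(x)<\delta\}$$
lies in the ball of radius $3/2$. For small $\eta$, the condition $x_n\in\mathcal O$ implies $w_n,x_{n+1}\in\operatorname{int}B$ by (3.2), and then $x_{n+1}\in\mathcal O$ by (4.15). Lemma 2.5 gives $\Lambda(x_n)\to0$. This proves (b).

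*Step 4: comparison with the flow.* Put $\Delta=\sup_{j\ge n}(\tau_j+\|e_j\|)$. By (4.14), for $0\le t_l-t_n\le t$,
$$\|s_l\|\le\|s_n\|+M\Delta,\qquad\sum_{n\le j<l}\|s_j\|^2\le M\big(\|s_n\|^2+t\Delta\big).$$
The points $\hat Y_j=(1,\varphi_{t_j-t_n}(\xi))$ satisfy $\hat Y_{j+1}=\hat Y_j+\tau_j\Phi(\hat Y_j)+O(\tau_j^2)$. Subtract this from (4.13). Since $\Phi$ is Lipschitz on bounded sets, the discrete Gronwall inequality yields
$$\|Y_l-\hat Y_l\|\le Me^{Mt}\big(\|Y_n-\hat Y_n\|+\|s_n\|^2+t\Delta\big).$$
As $Y(x)=y+O(\|s\|)$ on $B$, this proves (c). For the final assertion, apply (c) along a subsequence with $x_n\to\iota(\xi)$, choosing $l$ so that $t_l-t_n\to t$. □

## 5 Illustrations

The conclusions below follow from Sect. 4 and involve no numerical computation.

**Example 5.1** On $\mathbb R\times\mathbb C$, let
$$T(s,\xi)=(0,e^{i\psi(s)}\xi),$$
where $\psi$ is smooth and real-valued with $\psi(0)=0$. Then $\|Tx\|\le\|x\|$, $F(T)=\{0\}\times\mathbb C$ and $\|g(s,\xi)\|\ge|s|$. The derivative at $y=(0,\xi)$ is the projection
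$$P_y(\dot s,\dot\xi)=\big(0,\ \dot\xi+i\psi'(0)\dot s\,\xi\big).$$
So $T$ is regular for every $b\in(0,1)$. The nonzero singular values of $P_y$ are $\sqrt{1+\psi'(0)^2|\xi|^2}$ and $1$.

**Case 1:** $\psi(s)=s^2$. By Theorem 4.5, every run converges to $q=P_{F(T)}f(q)$. Yet $T$ is not demicontractive. Indeed, for $x=(1,1)$ and $p=(0,t(1-e^i))$, we have $\langle g(x),x-p\rangle<0$ when $t$ is large.

**Case 2:** $\psi(s)=s$. The largest singular value is unbounded on $F(T)$. By Theorem 4.6, for every $\rho\in(0,1)$ some $\rho$-contraction has divergent runs, although one application of $T$ already produces a fixed point.

**Example 5.2** In Theorem 4.7, take $\mathbb R^m=\mathbb C$, $V(\xi)=i\xi$, $\Omega\equiv i$, $k=1$ and $\epsilon=1/20$. On the ball of radius $2$ in $\mathbb R\times\mathbb C\times\mathbb R\times\mathbb C=\mathbb R^6$, this gives
$$Q(s^0,s^1,z,\xi)=\Big(0,\ \ \frac{s^0\xi}4,\ \ z-\frac{\langle s^1,\xi\rangle}5,\ \ \xi+\frac{zs^1}5+\frac{is^0\xi}{20}\Big),\qquad u=(20,0,2,0).$$
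Two Picard steps reach a fixed point. However, for small $\eta$, every $\eta$-run with anchor $u$ that starts near the circle $\{(0,0,1,\xi):|\xi|=1\}$ has the whole circle as its set of cluster points.

## 6 Conclusion

For $A=0$ and $C=H$, convergence of the algorithm of [14] extends to all continuous mappings that are demicontractive at one point on the real line, and in no Hilbert space of higher dimension. Among regular mappings of $\mathbb R^d$ with this property, its full conclusion holds exactly when all the projections $P_y$ are orthogonal.

The obstruction lies in the anchoring, since methods that retain their cuts, as in [2, 18], still converge. Indeed, let $x_{n+1}$ be the projection of $x_1$ onto
$$\{v:\ 2\langle g(x_j),x_j-v\rangle\ge(1-\sigma)\|g(x_j)\|^2\ \text{ for all }j\le n\}.$$
These closed convex sets decrease and contain $p$, so $\{x_n\}$ converges strongly. Also $(1-\sigma)\|g(x_n)\|\le2\|x_{n+1}-x_n\|$, so the limit is a fixed point when $T$ is continuous.

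We have not extended the positive results to nonzero $A$ or to infinite dimension. We also leave open whether divergent runs must exist when every oblique $P_y$ has rank one.
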